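# Robust Principal Component Analysis without Dual Certificates: A Short Proof of Exact Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust principal component analysis seeks a low-rank matrix $A$ from data $D=A+E$ in which some unknown entries have been changed arbitrarily. The main theorem of Wright, Ganesh, Rao, Peng and Ma states that a convex program recovers a generic $m\times m$ matrix of rank up to $Cm/\log m$ from a constant fraction of such errors. This paper gives a short, elementary proof of that theorem. The proof constructs no dual certificate. A counting argument reduces exact recovery to two bounds on one random sign matrix, and both follow from the scalar Chernoff bound. The argument allows the error signs to be chosen by an adversary who has seen the support. As a by-product, one further lemma removes the logarithm from the rank condition, answering a question of the same authors.

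## 1 Introduction

A few grossly wrong entries can destroy the principal components of a data matrix. A widely used remedy is to split the data into a part of small nuclear norm and a part of small $\ell^1$-norm [1, 3]. Wright, Ganesh, Rao, Peng and Ma [1] stated that this convex program is exact under broad conditions: the rank may be within a logarithmic factor of the dimension, and a constant fraction of the entries may be corrupted.

The standard proofs of such statements construct a *dual certificate*, a matrix that is a subgradient of both terms of the objective [2, 4, 5]. The certificate must meet two interacting families of linear constraints, a spectral bound and an entrywise bound. It is built iteratively, and most of the work goes into controlling the iteration.

In this paper, we show directly that every perturbation $\Delta$ increases the objective. The only difficulty is that $\Delta$ might place most of its $\ell^1$-mass on the corrupted set. To rule this out, we compare the corrupted set with a disjoint random set of the same density. The difference of their masses is $\sum_{ij}S_{ij}|\Delta_{ij}|$, where $S$ has independent symmetric entries. Erasing the absolute values can only increase the probability that some $\Delta$ makes this sum too large. What remains is linear in $\Delta$, and Hölder's inequality bounds it. This proves the following:

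> With high probability, convex programming recovers a generic $m\times m$ matrix of rank up to $Cm/\log m$ from every error supported on a random set containing a small constant fraction of the entries.

A sharper bound on the same linear expression gives more:

> The conclusion persists for rank up to $Cm$, with exponentially small failure probability.

**Organization of this paper.** Section 2 states the results and relates them to earlier work. Section 3 contains the entire proof of the main theorem. Section 4, which is not needed for that proof, treats proportional rank. Section 5 lists some remaining questions.

## 2 Problem Setting and Main Results

We write $\|M\|$, $\|M\|_*$ and $\|M\|_F$ for the spectral, nuclear and Frobenius norms, and $\|M\|_1$, $\|M\|_\infty$ for the entrywise norms. The map $\pi_\Omega$ sets the entries outside $\Omega$ to zero. The set of real $m\times r$ matrices with orthonormal columns is $\mathbb W^m_r$.

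Given $D=A_0+E_0\in\mathbb R^{m\times m}$, the program studied in [1] is

$$\min_{A,E}\ \|A\|_*+\frac1{\sqrt m}\|E\|_1\quad\text{subj}\quad A+E=D. \tag{1}$$

**Definition 2.1** (Random model). *In the random model with parameters $(r,\rho)$, the matrices $U,V$ are uniform on $\mathbb W^m_r$, the set $\Omega\subset[m]\times[m]$ contains each position independently with probability $\rho$, and $U,V,\Omega$ are independent.*

**Definition 2.2** (Correctable triple). *The triple $(U,V,\Omega)$ is **correctable** if $(A_0,E_0)$ is the unique minimizer of (1) whenever $A_0=U\Sigma V^*$ with $\Sigma$ positive diagonal, and $E_0$ vanishes outside $\Omega$.*

**Theorem 2.3** (Recovery from a constant fraction of errors). *There is a numerical constant $\rho_s^\star>0$, and for each $p>0$ an integer $m_0$, such that the following holds. If $m>m_0$, $\rho\le\rho_s^\star$ and*

$$r\le\frac1{1024(p+2)}\cdot\frac m{\log m}, \tag{2}$$

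*then a triple drawn from the random model is correctable with probability at least $1-6m^{-p}$.*

This contains the main result of [1], Theorem 2.4 there, with the same weight $m^{-1/2}$, the same order of rank and the same form of probability bound. That theorem also assumes that the signs of $E_0$ are random. Here both signs and magnitudes may depend on $A_0$ and $\Omega$.

Section 5 of [1] asks whether the logarithm can be removed. It can.

**Theorem 2.4** (Recovery in proportional growth). *There are numerical constants $\rho_r,\rho_s,c,m_0>0$ such that, if $m>m_0$, $r\le\rho_rm$ and $\rho\le\rho_s$, then a triple drawn from the random model is correctable with probability at least $1-e^{-cm}$.*

**Relationship to existing work.** The paper [1] defers its proof to [2], which starts from a least-squares dual vector and repairs it by repeated thresholding and projection.[^1] Chandrasekaran, Sanghavi, Parrilo and Willsky [3] give deterministic conditions that allow arbitrary signs. In the random model, these cover a vanishing fraction of errors.

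The standard proof for a constant fraction is due to Candès, Li, Ma and Wright [4]. It combines an operator concentration inequality for sampling the tangent space, Gross's golfing scheme [6], and a least-squares certificate expanded in a Neumann series. Li [5] gives a streamlined golfing argument with a different weight. Both require $r\le Cm/(\mu\log^2m)$, where $\mu\ge1$ is the incoherence parameter, so neither reaches (2). Both take the signs from a pattern fixed before the support is drawn, although footnote 6 of [4] announces worst-case signs for bounded rank. For matrix completion, where the bad positions are known, single-logarithm guarantees were obtained recently, again by building certificates [7, 8].

Section 3 uses no certificate, no iteration and no concentration inequality for sampling operators. It also needs no separate uniqueness argument. We are not aware of an earlier proof along these lines, or of an earlier proof of Theorem 2.4.

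The ingredients have classical origins. Lemma 3.1 is the usual subgradient inequality. Lemma 3.2 is a tail version, for the absolute value, of the Ledoux–Talagrand contraction principle [9, Theorem 4.12]. Its proof follows their coordinate-by-coordinate scheme, with a count like the one in Pajor's proof of the Sauer–Shelah lemma [10]. Lemma 3.3 is a form of symmetrization, and a related coupling of supports with random signs appears in [4, Theorem 2.3]. In a nonconvex setting, Gong, Lai and Ma [11] bound the same quantity $\|\pi_\Omega\Delta\|_1$ by chaining, for $\Delta$ in the tangent space and rank up to about $\sqrt m$. The ideas borrowed in Section 4 are credited there.

## 3 Exact Recovery by Comparison with Random Signs

Throughout, we set

$$\Delta^\perp=(I-UU^*)\,\Delta\,(I-VV^*).$$

The map $\Delta\mapsto\Delta^\perp$ is an orthogonal projection for the trace inner product. We let $S$ denote an auxiliary $m\times m$ matrix with independent entries, equal to $+1$ with probability $\rho$, to $-1$ with probability $\rho$, and to $0$ otherwise.

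### 3.1 A sufficient condition

**Lemma 3.1.** *The triple $(U,V,\Omega)$ is correctable if every $\Delta\ne0$ satisfies*

$$2\|\pi_\Omega\Delta\|_1<\|\Delta\|_1+\sqrt m\,\|\Delta^\perp\|_*+\sqrt m\,\langle UV^*,\Delta\rangle. \tag{3}$$

*Proof.* Any other feasible pair is $(A_0+\Delta,E_0-\Delta)$ with $\Delta\neq0$. Take a compact singular value decomposition $\Delta^\perp=X\Lambda Y^*$. Since $U^*X=0$ and $V^*Y=0$, we have $\|UV^*+XY^*\|\le1$. Pairing this matrix with $A_0+\Delta$ gives

$$\|A_0+\Delta\|_*\ge\|A_0\|_*+\langle UV^*,\Delta\rangle+\|\Delta^\perp\|_*. \tag{4}$$

The triangle inequality on $\Omega$ gives $\|E_0-\Delta\|_1\ge\|E_0\|_1+\|\Delta\|_1-2\|\pi_\Omega\Delta\|_1$. By (3), the objective strictly increases. ∎

### 3.2 Erasing absolute values

**Lemma 3.2.** *Let $s_1,\dots,s_n$ be independent symmetric random variables with values in $\{-1,0,1\}$. For any function $N:\mathbb R^n\to\mathbb R$,*

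$$\mathbb P\Big[\exists x:\ \sum_k s_k|x_k|>N(x)\Big]\ \le\ \mathbb P\Big[\exists x:\ \sum_k s_kx_k>N(x)\Big].$$

*Proof.* We erase the absolute values one at a time and check that the probability never decreases. At step $k$, condition on $|s_k|$ and on all $s_l$ with $l\ne k$. If $s_k=0$, nothing changes. Otherwise, move all other terms to the right-hand side and call the result $b(x)$. Before the step, the conditional probability is half the number of solvable inequalities in the pair

$$|x_k|>b(x),\qquad -|x_k|>b(x).$$

After the step, it is half the number of solvable inequalities in the pair

$$x_k>b(x),\qquad -x_k>b(x).$$

A solution of $-|x_k|>b(x)$ solves both new inequalities. A solution of $|x_k|>b(x)$ solves at least one. So the number does not decrease. ∎

It follows that a linear bound for $S$ limits the mass any matrix can place on $\Omega$.

**Lemma 3.3.** *Let $\rho\le1/3$ and let $N$ be a fixed function on $\mathbb R^{m\times m}$. Suppose that, with probability at least $1-\beta$, we have $\langle S,\Delta\rangle\le N(\Delta)$ for all $\Delta$. Then, with probability at least $1-2\beta$,*

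$$3\|\pi_\Omega\Delta\|_1\le\|\Delta\|_1+2N(\Delta)\quad\text{for all }\Delta.$$

*Proof.* Independently give each position one of three colors, each with probability $\rho$, and otherwise leave it uncolored. Call the color classes $\Omega,\Omega',\Omega''$. The first has the required law. The matrices $\mathbf 1_\Omega-\mathbf 1_{\Omega'}$ and $\mathbf 1_\Omega-\mathbf 1_{\Omega''}$ each have the law of $S$. By Lemma 3.2 and a union bound, with probability at least $1-2\beta$ every $\Delta$ satisfies

$$\|\pi_\Omega\Delta\|_1\le\|\pi_{\Omega'}\Delta\|_1+N(\Delta),\qquad \|\pi_\Omega\Delta\|_1\le\|\pi_{\Omega''}\Delta\|_1+N(\Delta).$$

Add these inequalities, add $\|\pi_\Omega\Delta\|_1$ to both sides, and use that the classes are disjoint. ∎

### 3.3 Two routine estimates

Put $\delta=1/(256(p+2)\log m)$. Then $e^{-1/(256\delta)}=m^{-p-2}$, and (2) reads $r\le\delta m/4$. All we need from the singular vectors is

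$$\max_i\|U^*e_i\|_2^2\le\delta,\qquad\max_j\|V^*e_j\|_2^2\le\delta,\qquad\sqrt m\,\|UV^*\|_\infty\le\tfrac18. \tag{5}$$

**Lemma 3.4.** *Under (2), condition (5) fails with probability at most $2me^{-\delta m/8}+\sqrt2\,m^{-p}$.*

*Proof.* Write a standard Gaussian vector in $\mathbb R^m$ as $g=\|g\|_2\,\theta$, with $\theta$ uniform on the sphere and independent of $\|g\|_2$. Let $\Pi$ be a fixed orthogonal projection of rank $d$. Jensen's inequality in the variable $\|g\|_2^2$ gives $\mathbb Ee^{m\|\Pi\theta\|_2^2/4}\le\mathbb Ee^{\|\Pi g\|_2^2/4}=2^{d/2}$. Hence

$$\mathbb P\big[\|\Pi\theta\|_2^2>t\big]\le2^{d/2}e^{-mt/4}. \tag{6}$$

Each row of $U$ or $V$ has the law of the first $r$ coordinates of $\theta$. Its squared norm therefore exceeds $\delta$ with probability at most $e^{-\delta m/8}$.

Given $V$, the entry $(UV^*)_{ij}$ has the law of $\|V^*e_j\|_2\,\theta_1$. If $\|V^*e_j\|_2^2\le\delta$, then by (6) with $d=1$ its absolute value exceeds $1/(8\sqrt m)$ with probability at most $\sqrt2\,e^{-1/(256\delta)}$. Sum over the $2m$ rows and $m^2$ entries. ∎

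We use the standard facts about nets [12, Sections 4.2 and 4.4]. The unit sphere of $\mathbb R^k$ has an $\epsilon$-net with at most $(1+2/\epsilon)^k$ points. Moreover, $\|M\|\le2\max_{x,y}x^*My$ over a $\frac14$-net, and $\|M\|\le2\max_x\|Mx\|_2$ over a $\frac12$-net.

**Lemma 3.5.** *Let $\rho\le\rho_s^\star=\frac12e^{-80}$, and fix $U,V$ satisfying (5). With probability at least $1-e^{-m}-2m^{-p}$,*

$$\|S\|\le\tfrac34\sqrt m\qquad\text{and}\qquad\|S-S^\perp\|_\infty\le\tfrac18.$$

*Proof.* Since $(2k)!\ge2^k(k!)^2$ and $2\rho\le e^{-80}\le k!/80^k$,

$$\mathbb Ee^{tS_{ij}}=1+2\rho\sum_{k\ge1}\frac{t^{2k}}{(2k)!}\le e^{t^2/160}.$$

The Chernoff bound then gives, for fixed $M\neq0$ and $t>0$,

$$\mathbb P[\langle S,M\rangle>t]\le\exp(-40t^2/\|M\|_F^2). \tag{7}$$

Apply (7) with $t=\frac38\sqrt m$ and $M=xy^*$, for $x,y$ in a $\frac14$-net. The first bound fails with probability at most $81^me^{-45m/8}\le e^{-m}$.

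Next, $(S-S^\perp)_{ij}=\langle S,M\rangle$ for $M=e_ie_j^*-(e_ie_j^*)^\perp$, and

$$\|M\|_F^2=1-(1-\|U^*e_i\|_2^2)(1-\|V^*e_j\|_2^2)\le2\delta.$$

By (7), the second bound fails with probability at most $2m^2e^{-5/(16\delta)}\le2m^{-p}$. ∎

### 3.4 Proof of Theorem 2.3

Condition on $U,V$ satisfying (5). On the event of Lemma 3.5, every $\Delta$ obeys

$$\langle S,\Delta\rangle=\langle S,\Delta^\perp\rangle+\langle S-S^\perp,\Delta\rangle\le\tfrac34\sqrt m\,\|\Delta^\perp\|_*+\tfrac18\|\Delta\|_1.$$

Take the right-hand side as $N(\Delta)$ in Lemma 3.3. With probability at least $1-2e^{-m}-4m^{-p}$,

$$2\|\pi_\Omega\Delta\|_1\le\tfrac56\|\Delta\|_1+\sqrt m\,\|\Delta^\perp\|_*\quad\text{for all }\Delta.$$

By (5), the right-hand side of (3) is at least $\frac78\|\Delta\|_1+\sqrt m\|\Delta^\perp\|_*$. Since $\frac56<\frac78$, Lemma 3.1 applies. Including Lemma 3.4, the total failure probability is at most

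$$(4+\sqrt2)m^{-p}+2e^{-m}+2me^{-\delta m/8},$$

which is below $6m^{-p}$ for large $m$. ∎

**Remark 3.6** (Deterministic matrices). The proof uses $U,V$ only through (5). The incoherence conditions of [4] bound the squared row norms by $\mu r/m$ and $\|UV^*\|_\infty$ by $\sqrt{\mu r}/m$. They imply (5) when $\mu r\le\delta m$. For Bernoulli supports, the rank condition of [4] thus improves from $Cm/(\mu\log^2m)$ to $Cm/(\mu\log m)$, with worst-case signs.

**Remark 3.7** (The error fraction). The tiny value of $\rho_s^\star$ comes only from the net argument. Applied to the symmetric dilation of $S$, [13, Corollary 3.12] gives

$$\mathbb P\big[\|S\|\ge2(1+\epsilon)\sqrt{2\rho m}+t\big]\le2me^{-t^2/c_\epsilon}\qquad(0<\epsilon\le\tfrac12,\ t\ge0),$$

where $c_\epsilon$ depends only on $\epsilon$. Hoeffding's inequality gives the second bound of Lemma 3.5 for every $\rho$, with failure probability at most $2m^2e^{-1/(256\delta)}=2m^{-p}$. As $2\sqrt{0.14}<\frac34$, Theorem 2.3 holds with $\rho_s^\star=0.07$.

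## 4 Extension to Proportional Growth

The logarithm in (2) arose from requiring all entries of $S-S^\perp$ and $\sqrt m\,UV^*$ to be small. We now clip the large entries and show that the excess is dominated by a small multiple of a Gaussian matrix. Clipping against a subspace that is nearly orthogonal to sparse vectors is an idea found in [2] and in the work of Lyubarskii and Vershynin [14]. We control the excess by the rotation argument of Maurey and Pisier [15].

### 4.1 Gaussian preliminaries

Let $G$ be an $m\times m$ standard Gaussian matrix. For an integer $q\ge1$, write $[X]_q=(\mathbb E|X|^q)^{1/q}$. We use three standard facts.

**(G1)** The length $\chi_d$ of a standard Gaussian vector in $\mathbb R^d$ satisfies $[\chi_d]_q\le\sqrt{d+q}$. Indeed, $\mathbb E\chi_d^{2q}=d(d+2)\cdots(d+2q-2)\le(d+q)^q$.

**(G2)** A standard Gaussian $a\times b$ matrix $\Gamma$ with $a\le b$ satisfies $\mathbb E\sigma_{\min}(\Gamma)\ge\sqrt b-\sqrt a$ and $\mathbb P[\|\Gamma\|>\sqrt a+\sqrt b+t]\le e^{-t^2/2}$ for $t\geq 0$ [16, Theorem II.13]. Since $e^{-t^2/2}=\mathbb P[\chi_2>t]$, (G1) gives $[\|G\|]_q\le3\sqrt m$ for $q\le m-2$.

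**(G3)** Let $F$ be a norm on matrices, and let $L$ be a linear map with $\|L(M)\|_F\le a\|M\|_F$ for all $M$. Then $[F(L(G))]_q\le a[F(G)]_q$, because a Euclidean contraction is a convex combination of orthogonal maps. Likewise, $[F(PG\Pi)]_q\le[F(PG)]_q$ for orthogonal projections $P,\Pi$, because $\Pi$ is the average of the orthogonal matrices $I$ and $2\Pi-I$.

### 4.2 A clipping lemma

**Lemma 4.1.** *For each $\epsilon\in(0,1)$ there is $c=c(\epsilon)\in(0,\frac12)$ such that the following holds for large $m$. Let $P$ be the orthogonal projection onto a uniformly random subspace of dimension $d\le cm$. With probability at least $1-e^{-cm}$ over $P$, every norm $F\le\|\cdot\|_\infty$ and every integer $q\in[\log m,cm]$ satisfy*

$$\max\big\{[F(PG)]_q,\ [F(GP)]_q\big\}\le\epsilon\,\big(1+[F(G)]_q\big).$$

*The moments are taken over $G$ only, so $F$ may depend on $P$.*

*Proof.* Put $\eta=\epsilon/4$, and choose $\gamma\in(0,\frac12)$ with $\gamma(\frac12+\log(5e/\gamma))<\eta^2/32$. Set $k=\lceil\gamma m\rceil$ and $c=\eta^2\gamma/18$.

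For a fixed unit vector $x$, (6) gives $\mathbb P[\|Px\|_2>\eta/2]\le2^{d/2}e^{-\eta^2m/16}$. Take a union bound over $\frac12$-nets of the spheres of all $k$-dimensional coordinate subspaces. For large $m$, outside an event of probability at most

$$(5em/k)^k\,2^{d/2}e^{-\eta^2m/16}\le e^{-\eta^2m/32}\le e^{-cm},$$

we have $\|\pi_JP\|=\|P\pi_J\|\le\eta$ for all coordinate projections $\pi_J$ with $|J|\le k$. Fix such a $P$. Splitting an arbitrary $J\subset[m]$ into $\lceil|J|/k\rceil$ pieces and adding squared norms gives

$$\|\pi_JP\|\le\eta\big(1+\sqrt{|J|/k}\big). \tag{8}$$

Let $B(G)=\{(i,j):|(PG)_{ij}|>\eta\}$, and let $a(G)$ be the norm of the map $M\mapsto\pi_{B(G)}(PM)$ with respect to $\|\cdot\|_F$. This map acts on each column separately, and column $j$ of $B(G)$ has at most $\|PGe_j\|_2^2/\eta^2$ elements. So (8) yields $a(G)\le\eta+\max_j\|PGe_j\|_2/\sqrt k$. By (G1),

$$[a(G)]_q\le\eta+m^{1/q}\sqrt{(d+q)/k}\le\eta+e\sqrt{2c/\gamma}\le2\eta. \tag{9}$$

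Define $\Phi(G)$ by applying $x\mapsto\operatorname{sign}(x)(|x|-\eta)_+$ to each entry of $PG$. Then $F(PG-\Phi(G))\le\eta$, and $\mathbb E\Phi(G)=0$ by symmetry.

Let $G'$ be an independent copy of $G$, and put

$$G_\alpha=G\sin\alpha+G'\cos\alpha,\qquad\dot G_\alpha=G\cos\alpha-G'\sin\alpha.$$

For each $\alpha$, the pair $(G_\alpha,\dot G_\alpha)$ has the law of $(G,G')$. The path $\alpha\mapsto\Phi(G_\alpha)$ is continuous and piecewise smooth, so

$$\Phi(G)-\Phi(G')=\int_0^{\pi/2}\pi_{B(G_\alpha)}(P\dot G_\alpha)\,d\alpha.$$

Apply Jensen's inequality, then Minkowski's inequality, then (G3) conditionally on $G$:

$$[F(\Phi(G))]_q\le[F(\Phi(G)-\Phi(G'))]_q\le\tfrac\pi2\big[F(\pi_{B(G)}(PG'))\big]_q\le\tfrac\pi2[a(G)]_q\,[F(G)]_q.$$

With (9), this gives $[F(PG)]_q\le\eta+4\eta[F(G)]_q$, as required. For $GP$, apply this bound to the norm $M\mapsto F(M^*)$. ∎

### 4.3 Proof of Theorem 2.4

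Set $c_1=c(\frac14)$, $\epsilon=\sqrt{c_1}/512$ and $\rho_r=\min\{c(\epsilon),c_1/8\}$. Put $R=\lfloor c_1m\rfloor$ and $q=\lfloor\rho_rm\rfloor$. For large $m$ and $r\le\rho_rm$, we have $\log m\le q\le m-2$ and $\sqrt R-\sqrt r\ge\frac14\sqrt{c_1m}$.

Generate $V$ as $V=WO$, with $W\in\mathbb W^m_R$ and $O\in\mathbb W^R_r$ independent and uniform. Let $P=UU^*$ and $Q=WW^*$. With probability at least $1-2e^{-\rho_rm}$, the conclusion of Lemma 4.1 holds for $P$ with parameter $\epsilon$ and for $Q$ with parameter $\frac14$. Condition on such $U,W$. The matrix $O$ and the set $\Omega$ remain random.

Define the norm

$$N(\Delta)=\|\Delta\|_1+\sqrt m\,\|(I-P)\Delta(I-Q)\|_*,$$

which does not depend on $O$. Since $(I-P)\Delta(I-Q)=\Delta^\perp(I-Q)$,

$$N(\Delta)\le\|\Delta\|_1+\sqrt m\,\|\Delta^\perp\|_*. \tag{10}$$

The dual norm $F(M)=\max_{N(\Delta)\le1}\langle M,\Delta\rangle$ satisfies $F(M)\le\|M\|_\infty$ and $F((I-P)M(I-Q))\le\|M\|/\sqrt m$. We bound $F$ on three matrices in turn.

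**The Gaussian matrix.** Let $w=[F(G)]_q<\infty$, and decompose

$$G=(I-P)G(I-Q)+PG(I-Q)+GQ.$$

By (G2), (G3) and Lemma 4.1, $w\le3+\frac12(1+w)$. Hence $w\le7$, and consequently $[F(PGQ)]_q\le[F(PG)]_q\le8\epsilon$.

**The sign matrix.** Let $\rho_s=\mathbb P[G_{11}>112]$. For $0<\rho\le\rho_s$, choose $\tau\ge112$ with $\mathbb P[G_{11}>\tau]=\rho$, and realize $S$ as $S_{ij}=\operatorname{sign}(G_{ij})\mathbf 1\{|G_{ij}|>\tau\}$. Then $\mathbb E[G\mid S]=\kappa S$ for a constant $\kappa\ge\tau$. Jensen's inequality gives

$$[F(S)]_q\le\tfrac7{112}=\tfrac1{16}.$$

This bound is trivial when $\rho=0$.

**The matrix $UV^*$.** The $r\times R$ matrix $\Gamma=U^*GW$ is standard Gaussian. By right orthogonal invariance, the factor $O$ in its polar decomposition $\Gamma=(\Gamma\Gamma^*)^{1/2}O^*$ is uniform on $\mathbb W^R_r$ and independent of $\Gamma\Gamma^*$. We may therefore use it to compute the law of $F(UV^*)$.

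By left orthogonal invariance, $\mathbb E(\Gamma\Gamma^*)^{1/2}=\kappa'I$, and (G2) gives $\kappa'\ge\sqrt R-\sqrt r$. Since $PGQ=U\Gamma W^*$, we get $\mathbb E[PGQ\mid O]=\kappa'UV^*$. Jensen's inequality gives

$$[F(\sqrt m\,UV^*)]_q\le\frac{8\epsilon\sqrt m}{\kappa'}\le\frac{32\epsilon}{\sqrt{c_1}}=\frac1{16}.$$

**Conclusion.** By Markov's inequality, each of $F(S)$ and $F(\sqrt m\,UV^*)$ exceeds $\frac18$ with probability at most $2^{-q}$. Apply Lemma 3.3 to the function $N/8$. With conditional probability at least $1-3\cdot2^{-q}$, every $\Delta\ne0$ satisfies

$$2\|\pi_\Omega\Delta\|_1-\sqrt m\,\langle UV^*,\Delta\rangle\le\tfrac23\|\Delta\|_1+\tfrac16N(\Delta)+\tfrac18N(\Delta)\le\tfrac{23}{24}N(\Delta)<N(\Delta).$$

By (10), this implies (3). The total failure probability is at most $2e^{-\rho_rm}+3\cdot2^{-q}$, which is below $e^{-cm}$ for a numerical $c>0$ and large $m$. ∎

**Remark 4.2** (Matrix completion). If $\Delta\ne0$ is supported on $\Omega$, then (3) and (4) give $\|A_0+\Delta\|_*>\|A_0\|_*$. On the same event, $A_0$ is therefore the unique matrix of least nuclear norm with the given entries outside $\Omega$. This recovers the second result of [1], Theorem 2.5 there.

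## 5 Discussion and Future Work

Lemmas 3.2 and 3.3 use nothing about low-rank matrices. They turn a linear estimate for random signs into an estimate that holds for all errors on a random support, so they may also shorten the analysis of other programs with an $\ell^1$ data term.

Two quantitative questions remain. First, the constants in Theorem 2.4 are far from the phase transition observed numerically in [1], and the argument does not locate that transition. Second, with random signs and an adjusted weight, error fractions close to one can be corrected [17]. An argument that covers all sign patterns cannot pass one half, and it would be interesting to find an equally short proof in that dense regime.

## Footnotes

[^1]: To our recollection, the preprint [2] was later withdrawn because of an error in its argument. We use no result from [1] or [2].
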